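# Near-Optimal Statistical Model Checking of LTL with Past on Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulation steps are needed to check an LTL formula on an unknown finite Markov chain. States are observable, and only a lower bound $p$ on the positive transition probabilities is given. For a formula with $m$ temporal subformulae, past operators included, we show that
$$\tilde O\big((R+4^mBT/p)\,\varepsilon^{-2}\log(1/\alpha)\big)$$
expected steps suffice for precision $\varepsilon$ and confidence $1-\alpha$. Here $R$ is the expected time to reach a bottom component, $B$ bounds the size of these components, and $T$ bounds the hitting times inside them. The notation $\tilde O$ hides logarithms and a factor linear in $m$. We prove a matching worst-case lower bound for $m\ge7$, $32m\le B\le T\le 2^{B/4}$ and small $p,\varepsilon,\alpha$. In contrast, every method that decides the formula on individual runs needs doubly exponentially many steps in the worst case. The main tool is a perturbation theorem: the sensitivity of the satisfaction probability to one row of the transition matrix is $O(2^m)$.

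## 1 Introduction

Statistical model checking (SMC) verifies a stochastic system by simulating it. For unbounded properties this requires some prior knowledge, because no finite experiment excludes an arbitrarily unlikely transition. Daca, Henzinger, Křetínský and Petrov [8] showed that a lower bound on the transition probabilities is enough for all of linear temporal logic (LTL). Their algorithm follows a run until it has probably explored a bottom strongly connected component (BSCC). Its cost depends on the depth of the chain and on its BSCCs, and not on the total number of states.

For LTL, however, the algorithm runs on the product of the system with a deterministic Rabin automaton. This automaton can be doubly exponential in the formula, so the BSCCs of the product can be hard to explore even when those of the system are small. When the chain is known, Courcoubetis and Yannakakis [6] showed that one exponential suffices. We ask whether the same holds for the number of observations when the chain is unknown.

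| Method | Dependence of the number of steps on the formula |
|---|---|
| Decide the formula on each run, as in [8] | at least doubly exponential (Theorem 5) |
| Learn the chain, apply [5, 17] to the Rabin product | doubly exponential upper bound |
| **Here** | $4^m$, up to a factor $O(m)$ (Theorem 3) |
| Any method | $\Omega(4^m)$ (Theorem 4) |

*Table 1. Worst-case cost of SMC for formulae with $m$ temporal subformulae.*

**Our contribution** is a near-optimal algorithm for the following problem.

- **Input:** sampling access to an unknown finite Markov chain $\mathcal M$ with observable states, a lower bound $p>0$ on its positive transition probabilities, a formula $\varphi$ of LTL with past, and $\varepsilon,\alpha\in(0,1/2]$.
- **Output:** a number that differs from $\mathbb P[\mathcal M\models\varphi]$ by less than $\varepsilon$, with probability at least $1-\alpha$.

Comparing the output with a threshold solves the hypothesis-testing problem of [8]. Our lower bounds apply to that problem too. All chain parameters in our bounds refer to $\mathcal M$ itself and not to a product.

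**Example 1.** Toss a coin of bias $q\approx1/2$ in groups of $N$ tosses. Consider the property that the first constant group consists of heads. Its probability is $1/(1+((1-q)/q)^N)$. A run reveals its truth value only after exponentially many tosses. Yet $O(N^2/\varepsilon^2)$ tosses determine $q$ within $\varepsilon/N$, and hence the probability within $O(\varepsilon)$. By checking a binary counter, a formula with $m$ temporal subformulae can express such a race with $N=2^{m-6}$. △

We prove that, up to a constant factor, no formula is more sensitive than this one (Theorem 1). The proof removes one temporal operator at a time. An operator passes one bit along the run, forwards or backwards, and we show that this bit essentially only doubles the sensitivity. The algorithm samples the transient part of a run, learns the BSCC of the system, and computes the conditional probability of the formula.

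**Related work.** We take the on-the-fly candidates for BSCCs from [8], together with the idea, used there for mean payoff, of learning the BSCC that a run reaches. Other sound methods use a bound on the number of states [4] or a recurrence time of the product [16].

Relative perturbation bounds with an exponent linear in the number of states are classical [5, 15, 17]. Applied to the Rabin product, they give a doubly exponential exponent. Some dependence on the formula is necessary, since no learning guarantee is uniform over all of LTL [3, 9]. We know of no earlier perturbation bound of order $2^m$, with or without past operators.

Eliminating operators one by one is the method of [6]. Determinisation is also avoided, for known chains, in [2, 7]. We further use multilevel Monte Carlo estimation [10] and a special case of the classical theorem on separately analytic functions [12]. Races between rare patterns go back to the study of hypothesis testing with finite memory [11].

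## 2 Preliminaries

**Definition 1 (Markov chain).** A labelled Markov chain $\mathcal M=(S,\mathbf P,\mu,L)$ has a finite state set $S$, a stochastic matrix $\mathbf P$, an initial distribution $\mu$, and a labelling $L:S\to\Sigma=2^{Ap}$, where $Ap$ is finite.

In one *step*, an algorithm either starts a new run from $\mu$ or extends the current run by one transition. It sees the resulting state and its label. It knows none of the following parameters:

- $R$, the expected number of transitions before a BSCC is reached;
- $B$, the largest size of a BSCC;
- $T$, the largest expected time to go from $s$ to $s'$ in at least one transition, over $s,s'$ in a common BSCC.

Formulae are given by
$$\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\mathbf Y\varphi\mid\varphi\,\mathbf S\,\varphi .$$
The operators $\mathbf Y$ and $\mathbf S$ are the usual past counterparts of $\mathbf X$ and $\mathbf U$ [14]. Formulae are evaluated at position $0$. We write $|\varphi|$ for the number of distinct subformulae, and $m$ for the number of those whose outermost operator is temporal.

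We use two standard facts.

**(F1)** Formulae define $\omega$-regular properties [14], and these are recognised by deterministic Rabin automata. In the product of a chain with such an automaton, almost every run reaches a BSCC and visits all its states infinitely often. Acceptance then depends only on that BSCC. As long as the graph of the chain is fixed, the acceptance probability is a rational function of the transition probabilities, without poles [1].

**(F2)** The tableau of a formula gives an unambiguous Büchi automaton with $2^{O(m)}$ states. The acceptance probability of such an automaton on an explicit chain with rational probabilities is computable in polynomial time [2].

## 3 Sensitivity of LTL probabilities

We need bounds on both the first and the second derivative of a satisfaction probability. We obtain them together, by showing that the probability has positive real part on a strip in the complex plane.

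### 3.1 Tame functions

**Definition 2 (Tame function).** For $c>0$, a function $F:\mathbb R\to[0,\infty)$ is *$c$-tame* if it is identically zero, or if it extends to a holomorphic function with positive real part on the strip $|\operatorname{Im}\theta|<\pi/(2c)$. The $0$-tame functions are the non-negative constants.

For example, $e^{g\theta}$ is $1$-tame when $g\in[-1,1]$. A $c$-tame function is $c'$-tame for all $c'\ge c$.

**Lemma 1.**

1. Non-negative linear combinations and finite pointwise limits of $c$-tame functions are $c$-tame. Hence so are their convergent series with non-negative coefficients.
2. If $F$ is $c$-tame and $G$ is $c'$-tame, then $FG$ is $(c+c')$-tame. If $F\not\equiv0$, then $1/F$ is $c$-tame.
3. If $F$ is $c$-tame, then $|F'|\le cF$ on $\mathbb R$, and for real $\theta$ with $|c\theta|\le1/2$,
$$|F(\theta)-F(0)-\theta F'(0)|\le4(c\theta)^2F(0).$$

*Proof.* Constant functions are trivial, so let $c,c'>0$. The map $z\mapsto1/(1+z)$ sends the right half-plane onto the disc $\Delta=\{|z-\frac12|<\frac12\}$.

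(1) Linear combinations are immediate. Let $F_n\to F$ on $\mathbb R$. By Montel's theorem, a subsequence of $1/(1+F_n)$ converges on the strip to a holomorphic function with values in $\overline\Delta$. The limit either takes its values in $\Delta$ or is a constant on the boundary. In the first case $F$ has the required extension. In the second the constant is $1$, and $F\equiv0$.

(2) For $F\not\equiv0$, the harmonic function $\arg F$ vanishes on $\mathbb R$ and has absolute value below $\pi/2$. The maximum principle for bounded harmonic functions, applied to each half of the strip, gives
$$|\arg F(\theta)|\le c\,|\operatorname{Im}\theta|.\tag{1}$$
Arguments add under multiplication and change sign under inversion.

(3) The first bound follows from (1) and the Cauchy–Riemann equations for $\log F$. By Carathéodory's inequality on the disc of radius $1/c$, the $n$th Taylor coefficient of $F$ at $0$ has modulus at most $2c^nF(0)$. Summing over $n\ge2$ gives the second bound. ∎

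The next lemma allows us to treat parameters separately. It is a case of the theorem on separate analyticity [12], and we include a direct proof.

**Lemma 2.** Let $c_0,c_1>0$ and $F:\mathbb R^2\to[0,\infty)$. Suppose that $F$ is $c_i$-tame in $\theta_i$ for every real value of the other variable, for $i=0,1$. Then $\theta\mapsto F(\theta,\theta)$ is $(c_0+c_1)$-tame.

*Proof.* If $F$ vanishes somewhere, it vanishes everywhere. Otherwise $\ln F$ is Lipschitz by Lemma 1(3), so $F$ is continuous. Put $h_i=\pi/(2c_i)$ and
$$\Omega=\{(\theta_0,\theta_1)\in\mathbb C^2:\ |\operatorname{Im}\theta_0|/h_0+|\operatorname{Im}\theta_1|/h_1<1\}.$$

Consider any continuous $g:\mathbb R^2\to\mathbb C$ that extends holomorphically in each $\theta_i$ to $|\operatorname{Im}\theta_i|<h_i$ when the other variable is real, with a uniform bound. We claim that $g$ extends holomorphically to $\Omega$.

Let $\hat G$ be the Fourier transform of $G=g\,e^{-\theta_0^2-\theta_1^2}$. Shifting the contour in either variable gives, for some constant $A$,
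$$|\hat G(\xi)|\le A\exp\big(-\max(h_0|\xi_0|,h_1|\xi_1|)\big).$$
Hence the inversion integral converges locally uniformly on $\Omega$, which proves the claim.

Apply the claim to $g=1/(1+F)$, and to $1/(g-w)$ for each $w\notin\overline\Delta$. The identity $(g-w)\cdot\frac1{g-w}=1$ extends from $\mathbb R^2$ to $\Omega$, so the extension of $g$ omits $w$. Its values therefore lie in $\overline\Delta$, and by the maximum principle in $\Delta$. Thus $F=1/g-1$ extends to $\Omega$ with positive real part. It remains to restrict to the diagonal. ∎

### 3.2 Stable properties

Between visits to a fixed state, a run consists of independent pieces. We first study words generated in this way.

**Definition 3 (Source, stable property).** A *source* is a family of $1$-tame weights $w_v$, indexed by $v\in\Sigma^+\cup\{\bot\}$, such that $w_\bot\not\equiv0$ and $Z=\sum_vw_v$ is finite on $\mathbb R$. At parameter $\theta$, it draws independent symbols with probabilities $w_v(\theta)/Z(\theta)$ until it draws $\bot$. Let $v_1,\dots,v_n$ be the words drawn.

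A property $\Phi\subseteq\Sigma^\omega$ is *$c$-stable* if
$$\theta\mapsto\mathbb P_\theta[\,u\,v_1\cdots v_n\,z\in\Phi\,]$$
is $c$-tame for every source, every $u\in\Sigma^+$ and every $z\in\Sigma^\omega$.

The law of $(v_1,\dots,v_n)$ does not change when the order is reversed. This symmetry lets us treat past and future alike.

The next lemma allows the two ends of the word to be random. A *round experiment* first draws $x$ from a countable set, with a law that does not depend on $\theta$. Some values of $x$ determine the word outright.

For the other values, the experiment draws independent *rounds* $e$ from a countable set, with probabilities proportional to $1$-tame weights $W_e(\theta)$ of finite sum. Each round is either *returning* or *final*, and some final round has non-zero weight. The experiment stops at the first final round. If it drew the returning rounds $e_1,\dots,e_n$ and then the final round $e$, it produces
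$$u(x,e)\ v(e_1)\cdots v(e_n)\ z(x,e),$$
where $u(x,e),v(e_i)\in\Sigma^+$ and $z(x,e)\in\Sigma^\omega$. We also allow experiments that list the $v(e_i)$ in the opposite order.

**Lemma 3.** If $\Phi$ is $c$-stable, then its probability in a round experiment is $(c+2)$-tame.

*Proof.* The total weight $W_\bot$ of the final rounds is $1$-tame. The words $v(e_i)$ are generated by the source with $w_\bot=W_\bot$, in which $w_v$ is the total weight of the returning rounds with word $v$. By the symmetry above, their order does not matter.

The final round is independent of $(e_1,\dots,e_n)$. It equals $e$ with probability $W_e/W_\bot$, which is $2$-tame. Given $x$ and $e$, the probability of $\Phi$ is $c$-tame. Multiply and sum over $x$ and $e$, using Lemma 1. ∎

A *marking* adds a mark from a finite set to each letter of an infinite word $w$, producing $\tilde w$. We consider two kinds.

- It is *forward with $N$ carries* if the marks are output by a deterministic Mealy machine with $N$ states. The *carry* at a cut between two letters is the state of the machine.
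- It is *backward with $N$ carries* if there is a map $\gamma:\Sigma^\omega\to\{1,\dots,N\}$ such that, for a letter $a$ followed by a suffix $z$, both the mark of $a$ and $\gamma(az)$ depend only on $a$ and $\gamma(z)$. The carry at a cut is $\gamma$ of the suffix after it.

**Lemma 4.** Suppose that $w\in\Phi$ if and only if $\tilde w\in\Phi'$, for a forward or backward marking with $N$ carries. If $\Phi'$ is $c$-stable, then $\Phi$ is $N(c+2)$-stable.

*Proof.* Fix a source and words $u,z$. We generate $uv_1\cdots v_nz$ in the direction of the marking. In the forward case we start with $u$, append the drawn words, and append $z$ on drawing $\bot$. In the backward case we start with $z$, prepend the drawn words, and prepend $u$ on drawing $\bot$. In both cases the current carry and the next piece determine the marks of that piece and the next carry.

Introduce parameters $\theta_1,\dots,\theta_N$, and make each draw with the parameter of the current carry. Let $F(\theta_1,\dots,\theta_N)$ be the probability of $\Phi$. The function we are interested in is $F(\theta,\dots,\theta)$.

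Fix $i$ and all parameters except $\theta_i$. Let $x$ consist of the draws made before the carry first equals $i$. If $\bot$ is among them, then $x$ determines the word.

Otherwise, divide the remaining draws into rounds. A round starts at carry $i$. It ends when the carry is $i$ again after a drawn word (returning), or when $\bot$ is drawn (final). Only its first draw $v$ uses $\theta_i$. Its probability is therefore a constant multiple of $w_v(\theta_i)/Z(\theta_i)$.

The marked word of a returning round depends only on the round, since it starts from carry $i$. The two marked ends of the whole word depend only on $x$ and the final round. Hence $\tilde w$ is produced by a round experiment, and $F$ is $(c+2)$-tame in $\theta_i$ by Lemma 3.

Now identify the $N$ parameters one after another, using Lemma 2. ∎

**Lemma 5.** A formula with $m$ temporal subformulae defines a $4(2^m-1)$-stable property.

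*Proof.* We use induction on $m$, over all alphabets. For $m=0$, the truth value is determined by the first letter of $u$.

For $m>0$, choose a temporal subformula $\xi$ whose arguments are propositional, and mark the positions where it holds. If $\xi$ is $\mathbf Y\psi$ or $\psi\,\mathbf S\,\chi$, this marking is forward with two carries. If $\xi$ is $\mathbf X\psi$ or $\psi\,\mathbf U\,\chi$, it is backward with two carries: let $\gamma(z)$ be the truth value on $z$ of $\psi$ or of $\xi$, respectively.

Replacing $\xi$ by a proposition for the mark leaves $m-1$ temporal subformulae. Lemma 4 gives the constant $2\,(4(2^{m-1}-1)+2)=4(2^m-1)$. ∎

### 3.3 Perturbing a Markov chain

Until the end of Section 4, $\Phi$ is an $\omega$-regular property that is $(k-2)$-stable, with $k\ge2$. By Lemma 5, for a formula we may take
$$k=2^{m+2}.$$

**Theorem 1.** Let $s$ be a state of $\mathcal M$ and let $g:S\to[-1,1]$. Let $\mathcal M_\theta$ be obtained by making row $s$ proportional to $\mathbf P(s,t)e^{\theta g(t)}$. Then $\theta\mapsto\mathbb P[\mathcal M_\theta\models\Phi]$ is $k$-tame.

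Consequently, let $\mathcal M'$ have the same graph, labelling and initial distribution as $\mathcal M$, and let $\eta_s$ be the maximum of $|\ln(\mathbf P'(s,t)/\mathbf P(s,t))|$ over the successors $t$ of $s$. Then
$$\mathbb P[\mathcal M'\models\Phi]\le\exp\Big(k\sum_s\eta_s\Big)\,\mathbb P[\mathcal M\models\Phi].$$

*Proof.* Fix a deterministic Rabin automaton for $\Phi$. Its size plays no role. For each state $t$, fix an infinite path $z_t$ from $t$ with the following property: whenever $(t,q)$ lies in a BSCC of the product, following $z_t$ from $(t,q)$ visits every state of that BSCC infinitely often. Almost every path from $t$ qualifies, and the condition does not depend on $\theta$.

Stop the run of $\mathcal M_\theta$ at each position independently with probability $\kappa>0$. If it stops at $t$, complete it along $z_t$. Let $F_\kappa(\theta)$ be the probability that the resulting word is in $\Phi$.

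This is a round experiment. The value $x$ is the path up to the first visit to $s$, or the whole path if it stops earlier. A round starts at $s$ and lasts until the run returns to $s$ or stops. Use the normalising factor $Z(\theta)=\sum_t\mathbf P(s,t)e^{\theta g(t)}$. Then the round that stops immediately has weight $\kappa Z$, and a round whose first move is to $t$ has weight a constant times $e^{\theta g(t)}$. By Lemma 3, $F_\kappa$ is $k$-tame.

As $\kappa\to0$, the probability that the product is in a BSCC at the stopping time tends to $1$. In that case the completed run and the unstopped run almost surely receive the same verdict. Hence $F_\kappa(\theta)\to\mathbb P[\mathcal M_\theta\models\Phi]$, and Lemma 1(1) proves the first claim.

For the second claim, change one row at a time. If $\eta_s>0$, take $g=\eta_s^{-1}\ln(\mathbf P'(s,\cdot)/\mathbf P(s,\cdot))$ on the successors of $s$. Then integrate $F'\le kF$ from $0$ to $\eta_s$. ∎

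An empirical row may omit transitions, so we need a version that allows this.

**Lemma 6.** Fix a chain and a state with row $r$. For a distribution $x$ supported within the support of $r$, let $f(x)$ be the probability of $\Phi$ after replacing $r$ by $x$. Put $\rho=\max_{r_t>0}|x_t/r_t-1|$. There is a linear functional $D$, independent of $x$, such that
$$|f(x)-f(r)|\le4k\rho,\qquad|f(x)-f(r)-D(x-r)|\le20(k\rho)^2 .$$

*Proof.* Let $D$ be the differential of $f$ at $r$, which exists by (F1). The curve of rows proportional to $re^{\theta g}$ has velocity $r\,(g-\mathbb E_rg)$ at $0$. Theorem 1 and Lemma 1(3) therefore give
$$|D(r\,(g-\mathbb E_rg))|\le k\|g\|_\infty.\tag{2}$$
Put $\delta=x/r-1$, so that $\mathbb E_r\delta=0$. By (2), $|D(x-r)|\le k\rho$. If $k\rho\ge1/4$, both claims follow from $|f(x)-f(r)|\le1$.

Let $0<k\rho<1/4$ and $g=\ln(1+\delta)$. Then $\|g\|_\infty\le2\rho$ and $\|g-\delta\|_\infty\le\rho^2$. The curve with direction $g/(2\rho)$ reaches $x$ at $\theta=2\rho$. By Lemma 1(3), $|f(x)-f(r)|\le2k\rho$ and
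$$|f(x)-f(r)-D(r\,(g-\mathbb E_rg))|\le16(k\rho)^2.$$
By (2), replacing $g$ by $\delta$ in this expression costs at most $k\rho^2$. ∎

## 4 Solution for LTL

We first estimate the probability of $\Phi$ given the transient part of one run. We then combine such estimates.

### 4.1 Evaluating a single run

The graph of a finite path $\pi$ consists of the states and transitions that occur on it. Let $C(\pi)$ be the set of states reachable in this graph from the last state of $\pi$. Every state of the graph reaches the last state, so $C(\pi)$ is strongly connected and has no outgoing edge in the graph. It plays the role of the candidate in [8].

Let $u$ be a path ending in a set $C$, and let $\mathbf Q$ be a stochastic matrix on $C$. The chain $\mathcal M[u,C,\mathbf Q]$ moves deterministically through fresh, equally labelled copies of the states of $u$ other than the last. It then enters the last state of $u$ and moves in $C$ according to $\mathbf Q$.

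For a precision $\zeta\in(0,1]$, define
$$y_b=\frac{\zeta}{17k\sqrt b},\qquad K(n,b)=\left\lceil\frac3{p\,y_b^2}\ln\frac{2n^2}{p^3y_b^2}\right\rceil .$$

**Algorithm 1 (SinglePathEstimate).**

1. Start a run and let $\pi$ be the path seen so far. Let $n$ be its number of distinct states, and let $C=C(\pi)$. Extend $\pi$ until every state of $C$ has been left at least $K(n,|C|)$ times.
2. Let $u$ be the prefix of $\pi$ that ends at its first state in $C$. For $s\in C$, let $\hat{\mathbf P}(s,\cdot)$ be the empirical distribution of the first $K(n,|C|)$ successors observed at $s$.
3. Return $\hat Y_\zeta=\mathbb P[\mathcal M[u,C,\hat{\mathbf P}]\models\Phi]$.

Let $u^*$ be the prefix of the infinite run that ends at its first state in a BSCC, and call this BSCC $C^*$. Put $Y=\mathbb P[\mathcal M[u^*,C^*,\mathbf P]\models\Phi]$. By the Markov property, $\mathbb E[Y]=\mathbb P[\mathcal M\models\Phi]$.

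**Theorem 2.** Algorithm 1 satisfies $\mathbb E[(\hat Y_\zeta-Y)^2]\le\zeta^2$. Its expected number of steps is at most
$$R+O\Big(\frac{k^2BT}{p\,\zeta^2}\log\frac{k(R+B)}{p\,\zeta}\Big).$$

*Proof.* Give each state $s$ an infinite list of independent samples from $\mathbf P(s,\cdot)$, and let the run use the next entry whenever it leaves $s$. Let $b=|C^*|$, let $n^*$ be the number of distinct states in $u^*$ and $C^*$ together, and let $K^*=K(n^*,b)$. Let $Y^*$ be the value of step 3 computed from $u^*$, $C^*$ and the first $K^*$ entries of the lists of $C^*$.

*Detection.* Put $h_i=\lceil p^{-1}\ln(8i^2/(p\zeta^2))\rceil$. When the $i$th distinct state of the run is discovered, its list is unread. The state has at most $1/p$ successors. So the probability that one of them is missing from the first $h_i$ entries is at most
$$p^{-1}(1-p)^{h_i}\le\zeta^2/(8i^2).$$
Summing over $i$, no successor is missing except on an event of probability at most $\zeta^2/4$.

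For all $i\le n$ we have $K(n,|C|)\ge h_i$. Outside the exceptional event, the algorithm has therefore seen every transition from $C$ when it stops. Then $C=C^*$, $u=u^*$ and $n=n^*$, so $\hat Y_\zeta=Y^*$. Both values lie in $[0,1]$, and hence
$$\|\hat Y_\zeta-Y^*\|_2\le\zeta/2.$$

*Estimation.* Condition on $u^*$. This fixes $C^*$ and $K^*$, and the lists of $C^*$ remain independent with their original laws. The relative error $\rho$ of an empirical row is at most $1/p$. By the Chernoff bound and a union bound over the successors,
$$\mathbb E[\rho^2]\le y_b^2+2p^{-3}e^{-pK^*y_b^2/3}\le2y_b^2=:v.$$

Replace the $b$ true rows by the empirical ones, one at a time. Let $\Delta_i$ be the change in the probability of $\Phi$ at the $i$th replacement. An empirical row is unbiased, so the linear term in Lemma 6 has mean zero. Conditionally on the earlier rows, $\Delta_i$ therefore has mean at most $20k^2v$ in absolute value and second moment at most $16k^2v$.

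The conditionally centred differences are orthogonal, and $k\sqrt{bv}\le\zeta/12$. Therefore
$$\|Y^*-Y\|_2\le4k\sqrt{bv}+20k^2bv\le\zeta/2 .$$
The triangle inequality gives the first claim.

*Number of steps.* Wait until every state of $C^*$ has been left $K^*$ times, and then until the run returns to the last state of $u^*$. At that moment $C(\pi)=C^*$ and $n=n^*$, so the algorithm has stopped by then.

Divide the time after $u^*$ into intervals of length $\lceil2T\rceil$. By Markov's inequality, each interval visits a given state of $C^*$ with conditional probability at least $1/2$. After $i\ge4(K^*+1)$ intervals, the probability that some state has had at most $K^*$ visits is at most $be^{-i/8}$, by Hoeffding's inequality.

The expected time in $C^*$ is thus $O(T(K^*+\log b))=O(TK^*)$. Finally, $\mathbb E[\ln n^*]\le\ln(R+B)$ by Jensen's inequality. ∎

### 4.2 Combining estimates of different precision

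Running Algorithm 1 at precision $\varepsilon$ on $\varepsilon^{-2}$ runs would cost a factor $\varepsilon^{-4}$. The multilevel method [10] avoids this by evaluating most runs coarsely.

**Theorem 3.** For formulae of LTL with past that have $m$ temporal subformulae, the problem of Section 1 can be solved on every finite chain with
$$O\Big(\Big(R+\frac{4^mBT}{p}\,\Lambda\Big)\frac{\log(1/\alpha)}{\varepsilon^2}\Big)\ \text{ expected steps, where }\ \Lambda=\log^3\frac2\varepsilon\cdot\log\frac{2^m(R+B)}{p\,\varepsilon}.$$
The simulation depends on the formula only through $m$. The computation time is polynomial in $|\varphi|$ and the number of steps taken.

*Proof.* Let $J=\lceil\log_2(2/\varepsilon)\rceil$. Put $X_0=\hat Y_1$. For $1\le i\le J$ put
$$X_i=\hat Y_{2^{-i}}-\hat Y_{2^{-i+1}},$$
where both terms are computed on the same run. By Theorem 2, $\mathbb E[X_i^2]\le9\cdot4^{-i}$. Moreover, $\sum_i\mathbb E[X_i]=\mathbb E[\hat Y_{2^{-J}}]$ is within $\varepsilon/2$ of $\mathbb P[\mathcal M\models\varphi]$.

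Average $N_i=\lceil256(i+1)^24^{-i}\varepsilon^{-2}\rceil$ independent copies of $X_i$, and add these averages, using separate runs for different $i$. The variance of the result is at most
$$\frac{9\varepsilon^2}{256}\sum_{i\ge0}\frac1{(i+1)^2}\le\frac{\varepsilon^2}{16}.$$
By Chebyshev's inequality, its error is below $\varepsilon$ with probability at least $3/4$. The median of $O(\log(1/\alpha))$ repetitions has confidence $1-\alpha$.

We have $\sum_iN_i=O(\varepsilon^{-2})$ and $\sum_i4^iN_i=O(J^3\varepsilon^{-2})$. The number of steps now follows from Theorem 2 with $k=2^{m+2}$. The formula enters the stopping rule only through $k$. The computation time follows from (F2), since each run takes at least $4^m$ steps. ∎

## 5 Lower bounds

We now turn Example 1 into a chain and a formula without past operators.

Fix integers $j,b,d\ge1$ and probabilities $p,q\in(0,1)$. The chain runs in *laps*. A lap starts at a hub, passes through $j+2b$ stages, and returns to the hub along a ladder.

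- Each stage has two entry states and two exit states, each carrying a bit. A fair coin chooses the entry state. The chain then moves to the exit state with the same bit or, in a *flip*, to the one with the opposite bit.
- The first $j$ stages are *counter* stages and never flip. Their bits, least significant first, form the *value* of the lap.
- The next $b$ stages are *red* and flip with probability $p$. The last $b$ are *blue* and flip with probability $q$.
- The last stage leads to the first state of the ladder $w_0,\dots,w_{d-1}$. From $w_i$, the chain moves to $w_{i+1}$ or to $w_0$, each with probability $1/2$. Here $w_d$ denotes the hub.

The initial state is $w_0$. The chain is irreducible and has $4(j+2b)+d+1$ states. Crossing the ladder takes $2^{d+1}-2$ steps on average, so the mean length of a lap is
$$\lambda=2(j+2b)+2^{d+1}-1.$$
The hub is reached from anywhere in expected time at most $\lambda$, and each lap visits a given state with probability at least $1/2$. By Wald's identity, all hitting times are at most $3\lambda$.

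The propositions are $\mathit{hub}$, $\mathit{in}$ and $\mathit{out}$ (entry and exit states), $\mathit{one}$ (the bit is $1$), $\mathit{red}$, $\mathit{blue}$, and $c_i$ (counter stage $i$). With $\oplus$ for exclusive or, define
$$\begin{aligned}
\mathit{bit}_i&=\neg(c_i\wedge\mathit{in})\ \mathbf U\ (c_i\wedge\mathit{in}\wedge\mathit{one}),\\
\mathit{zero}&=\mathit{hub}\wedge\textstyle\bigwedge_i\neg\mathit{bit}_i,\\
\mathit{flip}&=\mathit{one}\oplus\mathbf X\,\mathit{one},\\
\mathit{inc}&=\textstyle\bigwedge_i\Big((c_i\wedge\mathit{out})\to\big((\mathit{one}\oplus\mathit{bit}_i)\leftrightarrow\bigwedge_{i'<i}\neg\mathit{bit}_{i'}\big)\Big),\\
\mathit{ok}_{\rm red}&=\mathit{inc}\wedge\big((\mathit{in}\wedge\mathit{red})\to\mathit{flip}\big)\wedge\big((\mathit{in}\wedge\mathit{blue})\to\neg\mathit{flip}\big),\\
E_{\rm red}&=\mathit{zero}\wedge\mathbf X(\mathit{ok}_{\rm red}\ \mathbf U\ \mathit{zero}).
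\end{aligned}$$
Define $E_{\rm blue}$ by exchanging the colours, and let
$$\varphi_j=\neg E_{\rm red}\ \mathbf U\ E_{\rm blue}.$$
This formula has $m=j+6$ temporal subformulae, and $|\varphi_j|=O(m)$.

**Lemma 7.** If $\frac q{1-q}=e^\eta\frac p{1-p}$, then $\varphi_j$ holds with probability $1/(1+e^{-\eta b2^j})$.

*Proof.* At the exit of counter stage $i$, the formulae $\mathit{bit}_{i'}$ with $i'\le i$ refer to the next lap. Subtracting one from a number changes bit $i$ exactly when all lower bits are zero. Hence $\mathit{inc}$ holds throughout a lap exactly when the next value exceeds the current one by $1$ modulo $2^j$.

An *epoch* is a sequence of consecutive laps with values $0,1,\dots,2^j-1$ that is followed by a lap of value $0$. Distinct epochs share no lap, and almost surely there are infinitely many epochs.

Call an epoch *red* if all its red stages flip and none of its blue stages do. Define *blue* symmetrically. Then $E_{\rm red}$ and $E_{\rm blue}$ hold exactly at the beginnings of red and blue epochs. So $\varphi_j$ says that the first coloured epoch is blue.

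Given the values of all laps, the epochs receive their colours independently. An epoch is red with probability $(p(1-q))^{b2^j}$ and blue with probability $(q(1-p))^{b2^j}$. The second number is $e^{\eta b2^j}$ times the first. ∎

Changing $\eta$ affects $2b$ rows, and changes the logarithm of each entry by at most the change in $\eta$. At $\eta=0$, the logarithm of the probability has derivative $b2^{j-1}$. So the factor $2^{m+2}$ in Theorem 1 is optimal up to a constant.

We use the following change-of-measure inequality [13, Lemma 1]. Suppose that two models differ only in the law of certain draws, and that each such draw has Kullback–Leibler divergence at most $\kappa$ from the first model to the second. If an almost surely terminating algorithm distinguishes the models with error at most $\alpha$, then under the first model it makes at least $\ln(1/(2.4\alpha))/\kappa$ such draws in expectation.

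**Theorem 4.** Let $m\ge7$, $32m\le B\le T\le2^{B/4}$, $R\ge1$, $p\le1/5$, $\varepsilon\le1/10$ and $\alpha\le1/4$. Consider chains whose parameters are at most $R,B,T$ and whose positive transition probabilities are at least $p$. Consider future-only formulae with at most $m$ temporal subformulae. Every algorithm that solves the problem of Section 1 on these instances needs
$$\Omega\Big(\Big(R+\frac{4^mBT}p\Big)\frac{\log(1/\alpha)}{\varepsilon^2}\Big)$$
expected steps on one of them.

*Proof.* It suffices to obtain each summand separately.

For the first, take a deterministic path of $\lfloor R\rfloor-1$ transitions, followed by a coin toss between two absorbing states. The formula asks to reach the first of these. The algorithm must distinguish bias $1/2$ from bias $1/2+3\varepsilon$. Each toss has divergence $O(\varepsilon^2)$ and costs at least $\lfloor R\rfloor$ steps.

For the second, use the chain above with
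$$j=m-6,\qquad b=\lfloor B/32\rfloor,\qquad d=\lfloor\log_2T\rfloor-4.$$
It has at most $B$ states. Since $\lambda\le3B/16+T/8$, its hitting times are at most $T$. Also $2^{d+1}-2\ge T/32$.

Compare $\eta=0$ with $\eta=10\varepsilon/(b2^j)$. In both cases $p\le q\le1/2$. By Lemma 7, the satisfaction probabilities are $\frac12$ and $\frac12+\frac12\tanh(5\varepsilon)>\frac12+2\varepsilon$. So the algorithm distinguishes the two chains.

The chains differ only in the draws at blue entry states. Each such draw has divergence
$$\ln(1-p+pe^\eta)-p\eta\le p(e^\eta-1-\eta)\le p\eta^2.$$
Let $H$ count the visits to the hub over all runs. There are at most $bH$ blue draws. Under the first chain, therefore,
$$\mathbb E[H]\ge\frac{b\,4^j}{100\,p\,\varepsilon^2}\ln\frac1{2.4\alpha}.$$

It remains to show that restarts cannot make visits to the hub cheap. Consider the potential $(2^{d+1}-2)H+f$, where $H$ counts the visits so far. Here $f=2^{i+1}-2$ if the current state is $w_i$ with $i<d$, and $f=0$ otherwise. A transition from a ladder state increases the potential by $1$ in expectation. No other step increases it. By optional stopping, the expected number of steps is at least
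$$(2^{d+1}-2)\,\mathbb E[H]\ge\frac T{32}\,\mathbb E[H].\qquad∎$$

The same proof applies to hypothesis testing with threshold $1/2+\varepsilon$ and indifference $\varepsilon$.

Algorithm 1 never finds out whether its own run satisfies the formula. The next theorem shows that this is essential.

**Theorem 5.** For every $m\ge7$ there are a future-only formula with $m$ temporal subformulae and a chain with $O(m)$ states, $T=O(m)$ and minimum transition probability $1/2$, with the following property. Suppose that a procedure reads a prefix of one run and outputs the truth value of the formula on that run, with error probability at most $1/4$. Then it takes at least $2^{(m-6)2^{m-6}}/16$ expected steps, even if it knows the chain.

*Proof.* Take $j=m-6$, $b=d=1$ and $p=q=1/2$. Let $\sigma$ be the time at which the procedure stops. Let $G$ be the event that no epoch begins at or before $\sigma$.

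In every lap that begins after $\sigma$, exchange the outcomes of the red and the blue stage. By the strong Markov property, this preserves the probability measure. It also preserves $G$ and the output. On $G$, it almost surely reverses the truth value of $\varphi_j$. The error probability is therefore at least $\mathbb P[G]/2$, and so $\mathbb P[G]\le1/2$.

A given lap begins an epoch with probability at most $2^{-j2^j}$, and at most $t$ laps begin by time $t$. For $t=2^{j2^j}/4$ we obtain
$$\tfrac12\le1-\mathbb P[G]\le\mathbb P[\sigma>t]+\tfrac14.$$
Hence $\mathbb E[\sigma]\ge t/4$. ∎

Theorem 5 applies to the procedure SinglePathLTL of [8] with $\delta\le1/4$, whichever Rabin automaton it uses. Indeed, when that procedure reports a true BSCC of the product, its verdict almost surely equals the truth value on the run. On the same instances, Theorem 3 needs $4^m\operatorname{poly}(m)$ steps for fixed $\varepsilon$ and $\alpha$.

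## 6 Extensions

### 6.1 Automata

Section 4 uses only $\omega$-regularity and stability, so its bound on the number of steps extends beyond LTL.

**Theorem 6.** The bound of Theorem 3 on the number of steps holds for properties given by an automaton with $n$ states, with $2^m$ replaced by

- $2^n$, for an alternating parity automaton, and in particular for a nondeterministic Büchi automaton;
- $n$, for a deterministic Rabin automaton.

*Proof.* For an alternating automaton, let $\gamma(z)$ be the set of states from which $z$ is accepted. The set $\gamma(az)$ is determined by $a$ and $\gamma(z)$. Marking each position by whether its suffix is accepted is therefore a backward marking with $2^n$ carries. The remaining property reads only the first mark, so it is $0$-stable.

For a deterministic automaton, mark each position with the current state. This is a forward marking with $n$ carries. Acceptance depends only on the tail of the marked word, so it is again $0$-stable.

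By Lemma 4 we can take $k=2^{n+1}+2$ and $k=2n+2$, respectively. ∎

### 6.2 Comparing two chains

Language equivalence of two black-box chains was proposed as future work in [8]. It was later shown that the distance induced by all LTL formulae cannot be estimated [9]. For formulae of bounded size, define
$$D_\ell(\mathcal M_1,\mathcal M_2)=\max_{|\varphi|\le\ell}\big|\mathbb P[\mathcal M_1\models\varphi]-\mathbb P[\mathcal M_2\models\varphi]\big|.$$

**Corollary 1.** Given $p$, the distance $D_\ell$ can be estimated within $2\varepsilon$ with confidence $1-\alpha$. On each chain, the expected number of steps is bounded as in Theorem 3, with $m=\ell$ and with $\log(1/\alpha)$ replaced by $\log(1/\alpha)+\ell\log(\ell(|Ap|+6))$.

*Proof.* A formula is described by listing its subformulae, each with its operator or proposition and at most two arguments. So there are at most $((|Ap|+6)\ell^2)^\ell$ formulae with $|\varphi|\le\ell$. The same simulation serves all of them. Take a union bound over the formulae and the two chains. ∎

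## 7 Discussion and conclusion

In the range of Theorem 4, the worst-case simulation cost of LTL is
$$\Big(R+\frac{4^mBT}p\Big)\frac{\log(1/\alpha)}{\varepsilon^2},$$
up to the factor $\Lambda$, which is logarithmic in this quantity apart from a factor $\log^3(2/\varepsilon)$. The formula affects only the cost of learning the BSCCs, and not the cost of reaching them. Past operators do not increase the bound, however they alternate with future operators.

These are worst-case results for finite chains with observable states. We have not optimised the constants or performed experiments. For formulae with small automata and quickly explored products, the algorithm of [8] may well be faster.

**Conclusion.** As for known Markov chains, one exponential in the formula is necessary and sufficient for unknown ones. To attain it, a statistical model checker has to give up deciding the formula on individual runs.

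Our proof covers properties obtained by a sequence of forward and backward deterministic markings. We leave open whether every unambiguous Büchi automaton has sensitivity polynomial in its size.
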